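# What a memory curve can certify about generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun et al. proposed that consolidation could be regulated by monitoring how quickly a student memorizes. Their calibration assumes white inputs and a known load. We determine how far the idea extends when the memory curve is all that is known. We study a linear student trained by gradient flow from zero, with Gaussian inputs of unknown covariance and an arbitrary teacher, in a high-dimensional limit with bounded spectra and moments. An explicit functional of the curve bounds both the teacher's noise and the student's generalization error. For every curve, we construct an environment that attains both bounds up to universal constants, while matching a running average of the curve up to universal constants. A memory error that follows $t^{-g}$ over a long interval, with $g<2$, guarantees small noise exactly when $g>1/2$, and small generalization error exactly when $g>1$.

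## 1 The Teacher-Student-Regulator framework

An agent has stored $P$ examples and replays them to train a student. In the theory of Sun et al. [15], replay should end before it harms generalization, which the agent cannot observe directly. Section 9.3 of their supplement infers the teacher's predictability from the initial slope of the memory error, and points to the wider class of methods that monitor training. We ask what a method that sees only the memory error can guarantee. The model has three components.

**Teacher.** The examples $(x_i,y_i)$ are i.i.d., with $x\sim\mathcal N(0,\Sigma)$ in $R^N$ and $\langle y^2\rangle=1$. The label may depend on $x$ in any noisy or nonlinear way. We write $y=\bar w\cdot x+\epsilon$, where $\bar w$ is the best linear predictor, and call $\sigma_\epsilon^2=\langle\epsilon^2\rangle$ the noise.

**Student.** Let $X$ be the $N\times P$ input matrix and $Y\in R^P$ the label vector. Uniform replay produces the dynamics

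$$\frac{dw}{dt}=X(Y-X^Tw),\qquad w(0)=0, \tag{1}$$

where the learning rate has been absorbed into $\Sigma$. The memory error is $\|Y-X^Tw\|^2/P$. The generalization error is $\sigma_\epsilon^2+(\bar w-w)^T\Sigma(\bar w-w)$.

**Regulator.** The regulator sees the memory error up to the present time $T$. It is told nothing about $N$, $P$, $\Sigma$ or the teacher.

## 2 Learning setting

We let $P\to\infty$ at fixed times, with $N$ depending arbitrarily on $P$. We assume that

$$\operatorname{tr}\Sigma\le B,\qquad P\|\Sigma\|\le B,\qquad \langle y^8\rangle\le B$$

for some constant $B$, which will not enter our bounds. If $\Sigma$ has eigenvalues $c_j$ and eigenvectors $v_j$, define

$$\eta_P=\sum_jc_j\,\delta_{Pc_j},\qquad \mu_P=\sigma_\epsilon^2\delta_0+\sum_jc_j(\bar w\cdot v_j)^2\,\delta_{Pc_j}.$$

These measures distribute input variance and label variance over learning rates. An *environment* is a sequence along which $\eta_P\to\eta$ and $\mu_P\to\mu$ weakly and $\sigma_\epsilon^2$ converges. Every sequence obeying our assumptions has such a subsequence. In the limit, $\sigma_\epsilon^2\le\mu(\{0\})$. The model of [15], with load $\alpha=P/N$, has $\eta=\delta_\alpha$ and $\mu=\sigma_\epsilon^2\delta_0+(1-\sigma_\epsilon^2)\delta_\alpha$.

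Conversely, any finite measure $\eta$ and probability measure $\mu$, compactly supported in $[0,\infty)$, arise from a linear teacher with Gaussian noise of variance $\mu(\{0\})$. An atom of $\eta$ of mass $m$ at $s>0$ is realized by $\lceil Pm/s\rceil$ inputs of variance $s/P$. An atom of $\mu$ at $s>0$ is realized by one further input of that variance, carrying the required signal. General measures follow by refining atomic approximations slowly with $P$.

Section 4 shows that the two errors converge in probability to curves $E_m(t)$ and $E_g(t)$, with $E_m(0)=E_g(0)=1$. All our results concern these limits. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless we say otherwise.

## 3 Guarantees & performance

From the observed curve, the regulator computes a running average, a logarithmic slope and an effective horizon,

$$\bar E(t)=\frac2{t^2}\int_0^tsE_m(s)\,ds,\qquad \gamma(T)=-\frac{TE_m'(T)}{E_m(T)},\qquad \tau=\frac{T}{1+\gamma(T)}.$$

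We set $\bar E(0)=1$. Note that $\bar E$ is nonincreasing and $t^2\bar E$ is nondecreasing. For any positive function $F$ with these two properties, and $0\le t<t'$, put

$$q_F(t,t')=\min\left\{\frac{F(t)}{F(t')},\ \sqrt{\frac{t'}{t}},\ \frac{t'^2F(t')}{t^2F(t)}\right\}\ge1,$$

where the last two entries are infinite at $t=0$. Finally, let $U(0)=1$ and

$$U(t)=\inf_{0=t_0<\cdots<t_J=t}\ \prod_{j=1}^J30\,q_{\bar E}(t_{j-1},t_j). \tag{2}$$

The infimum runs over partitions with any number of pieces, so any single partition gives an upper bound on $U$.

**Theorem 1 (guarantee).** *In every environment and for every $T>0$,*

$$\sigma_\epsilon^2\lesssim U(\tau)\bar E(\tau),\qquad E_g(T)\lesssim U(\tau)^2\bar E(\tau). \tag{3}$$

**Theorem 2 (matching example).** *Fix any environment and any $T>0$, and compute $\bar E,\gamma,\tau,U$ from its curve. There is a second environment, with a linear teacher and Gaussian noise, whose running average is $\asymp\bar E$ throughout $[0,T]$, whose value of $1+\gamma(T)$ is within a universal factor of the original, and in which*

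$$\sigma_\epsilon^2\gtrsim U(\tau)\bar E(\tau),\qquad E_g(T)\gtrsim U(\tau)^2\bar E(\tau).$$

Thus Eqn. (3) is optimal for each individual curve, up to a constant, among guarantees that tolerate constant-factor changes in $\bar E$ and $1+\gamma(T)$. For power laws and broken power laws we can also match the unaveraged curve.

**Theorem 3 (power laws).** *Let $T\ge1$ and $\varepsilon>0$. Let $g:[1,T]\to[0,2-\varepsilon]$ be piecewise constant with at most $J$ pieces. Set $F=W=1$ on $[0,1]$, and for $1\le t\le T$ set*

$$F(t)=\exp\Big(-\int_1^tg(s)\frac{ds}s\Big),\qquad W(t)=\exp\Big(\int_1^t\min\{g(s),\tfrac12,2-g(s)\}\frac{ds}s\Big).$$

*There is $A_0(\varepsilon)$ such that, for $A\ge A_0(\varepsilon)$, the environments with $F/A\le E_m\le AF$ on $[0,T]$ satisfy*

$$\sup\sigma_\epsilon^2\asymp W(T)F(T),\qquad \sup E_g(T)\asymp W(T)^2F(T).$$

*The constants depend only on $A$, $J$ and $\varepsilon$.*

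For a single power law $E_m(t)\asymp t^{-g}$ on $[1,T]$, this gives three regimes.

| Memory exponent | Largest possible noise | Largest possible $E_g(T)$ |
|---|---|---|
| $0\le g\le1/2$ | $1$ | $T^{g}$ |
| $1/2\le g\le3/2$ | $T^{1/2-g}$ | $T^{1-g}$ |
| $3/2\le g<2$ | $T^{2-2g}$ | $T^{4-3g}$ |

The model of [15] at $\alpha=1$ lies at the two junctions. By Eqns. (93)–(94) of its supplement, pure noise gives $E_m\asymp t^{-1/2}$ and $E_g\asymp t^{1/2}$. A noiseless teacher gives $E_m\asymp t^{-3/2}$ and $E_g\asymp t^{-1/2}$. Each is a worst case for its own memory curve.

Section 4 sets up the dynamics, and Sections 5–7 prove the three theorems in order. Section 8 gives a bound with an exact constant for complete consolidation.

## 4 Memory and generalization dynamics

Define

$$\phi(k)=1-\int\frac{\eta(ds)}{s+k},\qquad \psi(k)=k\phi(k),\qquad k>0.$$

The function $\phi$ is concave and nondecreasing. The function $\psi$ is convex, has $\psi(0+)\le0$, and tends to infinity. For each $z>0$, the equation $\psi(\kappa)=z$ therefore has a unique root $\kappa(z)>0$, which increases with $z$.

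This section shows that there are a probability measure $\nu$ and a finite measure $\omega$, both on $[0,5B]$, with

$$\int\frac{\nu(d\lambda)}{\lambda+z}=\int\frac{\mu(ds)}{s+\kappa(z)},\qquad \kappa(z)=z+\int\frac{z\,\omega(d\xi)}{z+\xi}, \tag{4}$$

such that

$$E_m(t)=\int e^{-2\lambda t}d\nu,\qquad E_g(t)=\int h_t^2\,d\nu,\qquad h_t(\lambda)=e^{-\lambda t}+\int\frac{e^{-\xi t}-e^{-\lambda t}}{\lambda-\xi}\,\omega(d\xi). \tag{5}$$

These formulas are known in substance. Eqn. (4) is a form of the anisotropic Marchenko–Pastur law [14, 10]. Eqn. (5) expresses test error through a weighted sum of past training residuals, as in [3] and the mean-field theory of [5]. We derive them in order to cover arbitrary $N$ and arbitrary teachers.

### 4.1 Ridge-regularized students

Fix $z>0$ and put

$$K=X^TX,\quad Q=(XX^T+z)^{-1},\quad w_z=QXY,\quad r=Y-X^Tw_z=z(K+z)^{-1}Y.$$

A superscript $(i)$ means that example $i$ is omitted. With $e_i=y_i-x_i\cdot w_z^{(i)}$, the Sherman–Morrison formula gives

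$$r_i=d_ie_i,\qquad w_z=w_z^{(i)}+Q^{(i)}x_ir_i,\qquad d_i=(1+x_i^TQ^{(i)}x_i)^{-1}. \tag{6}$$

Since $\|w_z^{(i)}\|^2\le\|Y\|^2/z$, the $e_i$ are bounded in $L^8$. The norms $\|x_i\|$ are bounded in every $L^p$, $p<\infty$.

Given the other examples, $x_i^TQ^{(i)}x_i$ has variance $O(1/P)$. Omitting an example changes $\operatorname{tr}\Sigma Q$ by at most $\|\Sigma\|/z$, so this trace concentrates by the Efron–Stein inequality. Hence $d_i=z/k+o(1)$ in every $L^p$, $p<\infty$, where $k=z(1+\langle\operatorname{tr}\Sigma Q\rangle)\in[z,z+B]$.

Let $M=P\Sigma$. Multiply the identity $I-zQ=\sum_id_ix_ix_i^TQ^{(i)}$ by $\Sigma(M+k)^{-1}$, which has norm at most $1/P$. Taking expected traces and rearranging gives

$$\int\frac{d\eta_P}{s+k}=\frac zk\langle\operatorname{tr}\Sigma Q\rangle+o(1)=1-\frac zk+o(1).$$

Thus $k\to\kappa(z)$.

Next take $\zeta=(M+k)^{-1}\Sigma\bar w$. Its norm is $O(P^{-1/2})$, and $\zeta\cdot x_i$ has variance $O(P^{-2})$. From $zw_z=Xr$ and Eqn. (6),

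$$z\langle\zeta\cdot w_z\rangle=P\langle(\zeta\cdot x_1)r_1\rangle=\frac zk\,\zeta^TM(\bar w-\langle w_z\rangle)+o(1).$$

It follows that $\bar w^T\Sigma\langle w_z\rangle\to\int s(s+\kappa)^{-1}d\mu$, and therefore

$$\frac{\langle Y\cdot r\rangle}P=\frac zk\big(1-\bar w^T\Sigma\langle w_z\rangle\big)+o(1)\longrightarrow z\int\frac{d\mu}{s+\kappa}. \tag{7}$$

The quantity $Y\cdot r$ is the minimum of $\|Y-X^Tw\|^2+z\|w\|^2$. Omitting example $i$ changes it by at most $e_i^2$, so $Y\cdot r/P$ also concentrates.

Let $\nu_P$ be the spectral measure of $K$ in the vector $Y/\sqrt P$, so that $Y\cdot r/P=z\int(\lambda+z)^{-1}d\nu_P$. Its mass tends to one. The standard Gaussian bound $\|X\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{P\|\Sigma\|}+o(1)$ places its support in $[0,5B]$ with probability tending to one. By Eqn. (7), $\nu_P$ converges weakly in probability to a measure $\nu$ satisfying the first identity in Eqn. (4).

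Applying that identity to pure-noise labels shows that $1/\kappa(z)=\int(\lambda+z)^{-1}d\rho$ for a probability measure $\rho$ on $[0,5B]$. The second identity in Eqn. (4) is the usual representation of the reciprocal of such a transform. For finitely supported $\rho$ it is the partial fraction expansion of $\kappa/z$, whose residues are positive and sum to the mean of $\rho$. The general case follows by weak limits.

Finally, consider the covariance of test residuals,

$$C(z,z')=\sigma_\epsilon^2+(\bar w-w_z)^T\Sigma(\bar w-w_{z'}).$$

Let primes denote quantities at $z'$. Omitting example $i$ changes $C$ by two terms of the form $r_ix_i^TQ^{(i)}\Sigma(\bar w-w_{z'}^{(i)})$ and by the term $r_ir_i'x_i^TQ^{(i)}\Sigma Q'^{(i)}x_i$. Each is $O(1/P)$ in $L^2$ by Hölder's inequality. So $C$ concentrates around $\langle e_1e_1'\rangle$, and Eqn. (6) yields

$$C(z,z')\longrightarrow\int\frac{\kappa(z)}{\lambda+z}\,\frac{\kappa(z')}{\lambda+z'}\,d\nu. \tag{8}$$

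### 4.2 Students trained by replay

Let $f(\lambda)=\sum_ja_j/(\lambda+z_j)$ with $\sum_ja_j=1$. By Eqns. (8) and (4), the weights $Xf(K)Y$ have limiting generalization error $\int h^2d\nu$, where

$$h(\lambda)=\sum_j\frac{a_j\kappa(z_j)}{\lambda+z_j}=1-\lambda f(\lambda)+\int\frac{\lambda f(\lambda)-\xi f(\xi)}{\lambda-\xi}\,\omega(d\xi).$$

Such $f$ are dense in $C^1[0,5B]$. Indeed, sending one $z_j$ to infinity removes the constraint on the coefficients. Difference quotients in $z$ then produce every positive power of $1/(\lambda+1)$, and the Weierstrass theorem applies.

The map $f\mapsto h$ is continuous from $C^1$ to the uniform norm. When $\|K\|\le5B$, the square root of the generalization error is Lipschitz in the uniform norm of $f$, with constant $\sqrt5B\|Y\|/\sqrt P$. The limit therefore extends to all $f\in C^1$.

Eqn. (1) corresponds to $f(\lambda)=(1-e^{-\lambda t})/\lambda$, and its training residual is $e^{-Kt}Y$. This proves Eqn. (5).

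### 4.3 The overfitting factor

Define

$$L_\nu(t)=\int\frac{\nu(d\lambda)}{(1+\lambda t)^2},\qquad u(t)=t\kappa(1/t)=1+\int\frac{t\,\omega(d\xi)}{1+\xi t},$$

with $u(0)=1$, and define $L_\mu$ likewise. Each function $L$ is nonincreasing, and $t^2L$ is nondecreasing.

The function $L_\nu$ is observable up to constants:

$$\tfrac12L_\nu\le\bar E\le3L_\nu. \tag{9}$$

To see this, note that a rate $\lambda$ contributes $(1-(1+2x)e^{-2x})/(2x^2)$ to $\bar E(t)$, where $x=\lambda t$. This is at least $1/(2(1+x)^2)$ because $e^x\ge1+x$. It is at most $\min\{1,1/(2x^2)\}\le3/(1+x)^2$.

The factor $u$ is hidden from the regulator. It controls generalization through

$$u(t)^2E_m(t)\le E_g(t)\le9u(t)^2L_\nu(t),\qquad E_g(t)\ge\kappa(0+)^2\,t^2L_\nu(t). \tag{10}$$

For the proof, write $h_t(\lambda)=e^{-\lambda t}+t\int j(\lambda t,\xi t)\,d\omega$, where $j(x,y)=\int_0^1e^{-xs-y(1-s)}ds$. We have $j(x,y)\ge e^{-x}/(1+y)$, $j(x,0)\ge1/(1+x)$ and $\omega(\{0\})=\kappa(0+)$. These give the two lower bounds. For $x\le y$,

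$$j(x,y)\le\frac{2e^{-x}}{1+y-x}\le\frac{2e^{-x}(1+x)}{1+y}\le\frac3{(1+x)(1+y)}.$$

Since $j$ is symmetric, $h_t(\lambda)\le3u(t)/(1+\lambda t)$, which gives the upper bound.

## 5 Generalization guarantee from the memory curve

Here we prove Theorem 1. The main step is to show that, up to the horizon $\tau$, the hidden factor $u$ obeys three growth limits that the regulator can evaluate.

### 5.1 Slow decay limits the spectral gap

Let $a=-\inf_{k>0}\psi(k)\ge0$. We claim that $\nu$ is supported in $[a,\infty)$.

The increasing branch of the analytic convex function $\psi$ has range $(-a,\infty)$. Hence $\kappa$ extends to a positive real-analytic function on that interval, and so does $\int(s+\kappa(z))^{-1}d\mu$. Suppose that $\lambda_0=\inf\operatorname{supp}\nu<a$. By Eqn. (4), the Stieltjes transform of $\nu$ then continues real-analytically through $-\lambda_0$. Stieltjes inversion shows that $\nu$ has no mass near $\lambda_0$, a contradiction.

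By Eqn. (5), $\gamma(T)/(2T)$ is a weighted mean of rates in the support of $\nu$. Thus $\gamma(T)\ge2aT$, and

$$1/t\ge2a\qquad\text{for }0<t\le\tau. \tag{11}$$

### 5.2 Three limits on the growth of overfitting

Fix $z>0$, write $\kappa=\kappa(z)$, and let $\beta=\kappa^2\phi'(\kappa)\ge0$. Differentiating $\psi(\kappa)=z$ gives $\kappa'/\kappa=1/(z+\beta)$. Concavity of $\phi$ implies that for $0<x\le1$,

$$-a\le\psi(x\kappa)\le xz-x(1-x)\beta.$$

If $\beta>z$, the choice $x=(\beta-z)/(2\beta)$ yields $(\beta-z)^2\le4a\beta$. In all cases, therefore,

$$\sqrt\beta\le D(z):=\sqrt a+\sqrt{a+z}.$$

Since $D'/D=1/(z+D^2)$, the ratio $\kappa/D$ is nondecreasing in $z$.

For $z\ge2a$ we have $\sqrt z\le D\le2\sqrt z$. By Eqn. (11), for $0<t<t'\le\tau$,

$$\frac{u(t')}{u(t)}\le2\sqrt{\frac{t'}t}. \tag{12}$$

For $0<t\le\tau$, the quantity $\theta(t)=z\kappa'(z)/\kappa(z)$, evaluated at $z=1/t$, lies in $[1/5,1]$.

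Now differentiate the first identity in Eqn. (4) with respect to $z$. The result is

$$u(t)L_\nu(t)=\theta(t)\,L_\mu\big(t/u(t)\big). \tag{13}$$

The argument $n=t/u(t)=1/\kappa(1/t)$ increases with $t$. Consequently $uL_\nu/\theta=L_\mu(n)$ is nonincreasing, while $t^2L_\nu/(u\theta)=n^2L_\mu(n)$ is nondecreasing. For $0<t<t'\le\tau$, these two facts give

$$\frac{u(t')}{u(t)}\le5\frac{L_\nu(t)}{L_\nu(t')},\qquad \frac{u(t')}{u(t)}\le5\frac{t'^2L_\nu(t')}{t^2L_\nu(t)}. \tag{14}$$

The first inequality also holds at $t=0$, because $uL_\nu\le1$.

Eqns. (9), (12) and (14) imply $u(t')\le30\,q_{\bar E}(t,t')\,u(t)$. Multiplying along any partition, we obtain

$$u(\tau)\le U(\tau).$$

The noise bound in Theorem 1 follows:

$$\sigma_\epsilon^2\le\mu(\{0\})\le L_\mu(\tau/u(\tau))\le5u(\tau)L_\nu(\tau)\le10\,U(\tau)\bar E(\tau).$$

### 5.3 From the effective horizon to the present

It remains to show that

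$$T^2L_\nu(T)\le56\,\tau^2L_\nu(\tau). \tag{15}$$

Put $G(z)=\int(\lambda+z)^{-2}d\nu$ and $v=\gamma(T)/(2T)$. Then $t^2L_\nu(t)=G(1/t)$ and $1/\tau=1/T+2v$. If $vT\le1$, then $G(1/T)\le9G(3/T)\le9G(1/\tau)$, as required.

Suppose that $vT>1$, so that $G(3v)\le G(1/\tau)$. Rates $\lambda\ge v/2$ contribute at most $49G(3v)$ to $G(1/T)$. For the remaining rates, the definition of $v$ gives $\int(v-\lambda)e^{2(v-\lambda)T}d\nu=0$. Using $xe^{-2x}\le6/(x+4)^2$ for $x\ge0$, we find

$$\frac v2e^{vT}\nu([0,v/2))\le\int_{\lambda>v}(\lambda-v)e^{-2(\lambda-v)/v}d\nu\le6v^3G(3v).$$

These rates thus contribute at most $12(vT)^2e^{-vT}G(3v)\le7G(3v)$. This proves Eqn. (15).

Since $\kappa(1/T)\le\kappa(1/\tau)$, Eqns. (10) and (15) give

$$E_g(T)\le9\kappa(1/T)^2T^2L_\nu(T)\le504\,u(\tau)^2L_\nu(\tau)\le1008\,U(\tau)^2\bar E(\tau).$$

This completes the proof of Theorem 1.

## 6 Worst-case environments

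We now show that the three growth limits are the only constraints on overfitting, up to constants.

**Proposition 4.** *Let $\tau>0$ and let $F,W$ be positive functions on $[0,\tau]$ with $F(0)=W(0)=1$. Suppose that $F$ is continuous and nonincreasing, that $t^2F$ and $W$ are nondecreasing, and that*

$$W(t')\le30\,q_F(t,t')\,W(t)\qquad(0\le t<t'\le\tau). \tag{16}$$

*Then some environment with a linear teacher and Gaussian noise has the following properties.*

1. *$L_\nu(t)\asymp F(t)$ and $u(t)\gtrsim W(t)$ for $t\le\tau$.*
2. *$t^2L_\nu(t)\asymp\tau^2F(\tau)$, $\ 1+\gamma(t)\asymp t/\tau$ and $E_g(t)\gtrsim W(\tau)^2F(\tau)$ for $t\ge\tau$.*
3. *$\sigma_\epsilon^2\asymp W(\tau)F(\tau)$, and $\nu$ is supported in $[1/\tau,\infty)$.*
4. *If $t^{2-\varepsilon}F$ is nondecreasing for some $\varepsilon>0$, then $E_m\asymp F$ on $[0,\tau]$, with constants depending only on $\varepsilon$.*

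We first choose inputs that realize $W$, then a teacher that realizes $F$, and finally add a population of weak inputs.

### 6.1 Representing a curve by a spectrum

We use a classical fact about quasi-concave functions [4, Section 5.4]. Let $p\in\{1,2\}$ and $A\ge1$. Suppose that $f>0$ satisfies $f(t')\le Af(t)$ and $t^pf(t)\le At'^pf(t')$ for $0<t\le t'$, and that $1/A\le f\le A$ near zero. Then there is a compactly supported probability measure $\pi$ on $[0,\infty)$ with

$$\int\frac{\pi(ds)}{(1+st)^p}\asymp f(t)\qquad(t>0), \tag{17}$$

where the constants depend only on $A$.

To prove this, put $\Phi(x)=xf(x^{1/p})$ and $\Phi^*(x)=\inf_{x'>0}A\Phi(x')(1+x/x')$. Then $\Phi\le\Phi^*\le2A\Phi$, and $\Phi^*$ is concave, nondecreasing and zero at $0+$. Hence

$$\Phi^*(x)/x=c+\int\min\{1,y/x\}\,m(dy)$$

for some $c\ge0$ and a positive measure $m$ on $(0,\infty)$. Letting $x\to0$ shows that $c$ plus the mass of $m$ is comparable to one.

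Place mass $c$ at $s=0$, and transport $m$ by $s=y^{-1/p}$. The resulting measure satisfies Eqn. (17). Restrict it to an interval $[0,s_{\max}]$ containing at least half its mass. The integrand decreases in $s$, so this loses at most a factor of two. Normalizing gives $\pi$.

### 6.2 Choosing the inputs

Extend $F$ and $W$ as constants beyond $\tau$. Eqn. (16) remains valid. For $t>0$, define

$$V(t)=\sup_{c\ge1}W(ct)/\sqrt c.$$

Then $W\le V\le30W$. Moreover, $V$ is nondecreasing and $V/\sqrt t$ is nonincreasing, so $V$ is continuous. It is also bounded, with $1\le V(0+)\le900$. Thus $n(t)=t/V(t)$ is an increasing bijection of $(0,\infty)$.

Define $f_1(n(t))=1/V(t)$. This function is nonincreasing, and $nf_1(n)=t/V^2$ is nondecreasing. Let $\pi_1$ represent it as in Eqn. (17) with $p=1$, and set $\eta_0(ds)=s\,\pi_1(ds)$. We mark quantities belonging to these inputs with a subscript $0$. We have

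$$\phi_0(1/n)=\int\frac{\pi_1(ds)}{1+sn}\asymp f_1(n),\qquad\text{so}\qquad\psi_0(1/n(t))\asymp1/t.$$

Because $\phi_0$ is positive and nondecreasing, $\psi_0(ck)\ge c\psi_0(k)$ for $c\ge1$. We may therefore invert the comparison to obtain $\kappa_0(1/t)\asymp1/n(t)$. Equivalently,

$$u_0(t)\asymp V(t)\asymp W(t).$$

Since $\psi_0>0$, these inputs have $a=0$. Section 5.2 then gives $\theta_0\in[1/5,1]$ at all times.

### 6.3 Choosing the teacher

Define $f_2(n(t))=V(t)F(t)$. The first entry of $q_F$ in Eqn. (16) shows that $f_2$ is nonincreasing up to a factor $900$. The third entry shows that $n^2f_2(n)=t^2F/V$ is nondecreasing up to the same factor. Eqn. (17) with $p=2$ therefore provides $\mu$ with $L_\mu\asymp f_2$.

Letting $n\to\infty$ gives $\sigma_\epsilon^2=\mu(\{0\})\asymp W(\tau)F(\tau)$. Changing the argument of $L_\mu$ by a bounded factor changes its value by a bounded factor. Hence Eqn. (13) gives

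$$L_{\nu_0}(t)\asymp\frac{f_2(n(t))}{V(t)}=F(t)\qquad\text{for all }t>0. \tag{18}$$

### 6.4 Adding weak inputs

Keep $\mu$ and set $\eta=\eta_0+\delta_0/\tau$. Concretely, we add $P^2$ irrelevant inputs of variance $1/(\tau P^2)$. This replaces $\psi_0$ by $\psi_0-1/\tau$, so $\kappa(z)=\kappa_0(z+1/\tau)$. By Eqn. (4), $\nu$ is $\nu_0$ translated by $1/\tau$. This completes property 3 and gives

$$E_m(t)=e^{-2t/\tau}E_{m,0}(t),\qquad L_\nu(t)=\frac1{(1+t/\tau)^2}\,L_{\nu_0}\Big(\frac t{1+t/\tau}\Big).$$

The last argument is comparable to $\min\{t,\tau\}$, and $u\ge u_0$. Property 1 and the first part of property 2 follow.

Since $\kappa(0+)=\kappa_0(1/\tau)\asymp W(\tau)/\tau$, the last inequality in Eqn. (10) gives the required lower bound on $E_g$. For the slope, $\gamma(t)=2t/\tau+\gamma_0(t)$. Eqn. (18) gives $\nu_0(\{0\})\asymp F(\tau)$, so for $t\ge\tau$,

$$0\le\gamma_0(t)=\frac{\int2\lambda te^{-2\lambda t}d\nu_0}{\int e^{-2\lambda t}d\nu_0}\lesssim\frac{L_{\nu_0}(t)}{\nu_0(\{0\})}\lesssim1.$$

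This completes property 2.

For property 4, note that $E_m\asymp E_{m,0}\le L_{\nu_0}$ on $[0,\tau]$. For the lower bound, split the rates at $\lambda=1/t$. For $\Lambda\ge1$,

$$L_{\nu_0}(\Lambda t)\le e^2E_{m,0}(t)+4\Lambda^{-2}L_{\nu_0}(t).$$

By Eqn. (18), the left side is $\gtrsim\Lambda^{\varepsilon-2}F(t)$, and the last term is $\lesssim\Lambda^{-2}F(t)$. A sufficiently large $\Lambda(\varepsilon)$ absorbs the last term. This proves Proposition 4.

### 6.5 Attaining the guarantee

Apply Proposition 4 with $F=\bar E$ and $W=U$ from the original environment. Appending a point to a partition in Eqn. (2) proves Eqn. (16). Truncating a partition shows that $U$ is nondecreasing, because $q_{\bar E}$ is at least one and is nondecreasing in its second argument.

By Eqn. (9) and property 1, the two running averages agree on $[0,\tau]$ up to universal factors. On $[\tau,T]$, both are comparable to $\tau^2\bar E(\tau)/t^2$. This follows from Eqn. (15) for the original environment and from property 2 for the new one. The new value of $1+\gamma(T)$ is comparable to $T/\tau$, which is the original value. Properties 2 and 3 supply the lower bounds, proving Theorem 2.

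## 7 Power-law memory curves

### 7.1 Worst-case exponents

We prove the upper bounds in Theorem 3 first, allowing constants to depend on $A$, $J$ and $\varepsilon$. Since $t^{2-\varepsilon}F$ is nondecreasing,

$$F/A\le\bar E\le2AF/\varepsilon\qquad\text{on }[0,T].$$

The function $E_m$ is log-convex by Eqn. (5), so

$$\gamma(T)\le2\log\frac{E_m(T/2)}{E_m(T)}\le2\log(4A^2).$$

Thus $\tau\asymp T$ and $\bar E(\tau)\asymp F(T)$. Partitioning at $1$ and at the breakpoints of $g$ gives $U(\tau)\le U(T)\lesssim W(T)$. Theorem 1 now gives both upper bounds.

For the lower bounds, the functions in Theorem 3 satisfy $W(t')/W(t)\le q_F(t,t')$. Apply Proposition 4 with $\tau=T$. Property 4 places the resulting environment in the required class, and properties 2 and 3 complete the proof.

### 7.2 Consequences for regulation

If $1<g<2$, replay through a long stretch of $t^{-g}$ decay yields small generalization error in every environment. If $0<g<1$, no stopping time determined by the limiting curve is reliable.

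To see the latter, take the environment just constructed, with $T$ large. Eqn. (10) and Proposition 4 give

$$E_g(t)\gtrsim\min\{t,T\}^{\min\{g,1-g\}}\qquad(t\ge1),$$

with a constant depending on $g$. Hence $E_g(t)\ge2$ after some time $t_0(g)$.

Now form a second environment with $\eta=0$ and with $\mu$ equal to the first environment's $\nu$. Its teacher is noiseless and its memory curve is identical. It has $\omega=0$, so $E_g=E_m\to0$.

Stopping after $t_0$ costs at least $1$ in the first environment, compared with no replay. Stopping by $t_0$ costs at least $E_m(t_0)\ge c(g)>0$ in the second, compared with unlimited replay.

## 8 An exact bound for complete consolidation

The constants above were not optimized. For a fully consolidated student, a related argument gives an inequality that is attained exactly. Define the initial and final learning speeds

$$v_0=-\tfrac12E_m'(0)=\int\lambda\,d\nu,\qquad v_\infty=-\lim_{t\to\infty}\frac{E_m'(t)}{2E_m(t)}=\inf\operatorname{supp}\nu,$$

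and let $m=\lim\operatorname{tr}\Sigma$ be the mass of $\eta$.

**Theorem 5.** *In every environment with $v_\infty>0$, and for every $b\ge\max\{m,v_\infty\}$,*

$$E_g(\infty)\le4\big(2\sqrt{bv_\infty}-v_\infty\big)^2\int_0^\infty tE_m(t)\,dt. \tag{19}$$

*The observable choice $b=v_0$ is always allowed. With $b=m=1$, equality holds in the model of [15] for every $\alpha<1$ and every noise level.*

For the proof, put $k_*=\kappa(0+)$. We have $h_t(\lambda)\to k_*/\lambda$ and $h_t(\lambda)\le1+\omega([0,\infty))/\lambda$. Dominated convergence gives

$$E_g(\infty)=k_*^2\int\lambda^{-2}d\nu=4k_*^2\int_0^\infty tE_m(t)\,dt.$$

We may assume $k_*>0$. Then $H(k)=\int(s+k)^{-1}d\eta$ satisfies $H(k_*)=1$. The Cauchy–Schwarz inequality gives $(1/H)'\ge1/m\ge1/b$. With $s_0=b-k_*$, it follows that

$$0<1/H(k)\le(s_0+k)/b\qquad(0<k\le k_*).$$

Hence $s_0\ge0$, and $\psi(k)\le k-bk/(s_0+k)$ on this interval. Take $k=\sqrt{bs_0}-s_0$, or let $k\to0$ if $s_0=0$. Section 5.1 then gives

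$$v_\infty\ge a\ge(\sqrt b-\sqrt{s_0})^2.$$

This rearranges to $k_*\le2\sqrt{bv_\infty}-v_\infty$, proving Eqn. (19).

Expanding Eqn. (4) at large $z$ gives $v_0=m+\int s\,d\mu\ge m$. Also $v_0\ge v_\infty$, so $b=v_0$ is allowed. For white inputs with $\alpha<1$, we have $k_*=1-\alpha$, and $v_\infty$ is the Marchenko–Pastur edge $(1-\sqrt\alpha)^2$. These values give equality.

## 9 Example outside the learning setting

Some assumption on the inputs is necessary. Let $x=\sqrt\ell\,x'$, where $x'\sim\mathcal N(0,I/N)$, the scale $\ell\ge0$ is bounded and independent of $x'$, and $N/P\to\infty$. Then $K$ approaches $\operatorname{diag}(\ell_i)$ in operator norm. Pure-noise labels give $E_m(t)=\langle e^{-2\ell t}\rangle$, which can be any curve allowed by Eqn. (5), while $E_g\ge1$.

Replaying the Gaussian inputs $x'$ at unequal rates $\ell_i$ has the same effect. Biased replay, studied numerically in Section 6.4 of the supplement to [15], can therefore remove the guarantees proved here.

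## 10 Comparison to past results

**Dynamics in a known environment.** Advani et al. [1] derived the white-input curves used in [15], and Bordelon et al. [5] treated structured spectra and scaling laws. Recent work gives dimension-free risk formulas for gradient flow [6] and bounds for gradient descent that are tight up to constants [9]. These results take the spectrum and teacher as given. Theorems 1–3 address the inverse problem, in which both are unknown.

**Estimating generalization without a validation set.** The closest work is that of Bellec and Tan [3], who estimate test error consistently from past residuals. Their weights are computed from the inputs and play the role of our hidden measure $\omega$. Leave-one-out estimates [13], estimates of learnability [11] and random-label probes [7] also need information beyond the curve. Lovig [12] instead changes the algorithm so that training error tracks test error.

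**Bounds from speed or weight norm.** Fast training has been linked to generalization through stability [8] and through alignment of the labels with the kernel [2]. For Gaussian regression, Zhou et al. [16] proved a sharp norm-based bound. Without a splitting of the covariance, its leading form is

$$\sqrt{E_g}\le\sqrt{E_m}+\|w\|\sqrt{\operatorname{tr}\Sigma/P}.$$

It can be evaluated from the curve by using $\operatorname{tr}\Sigma\le v_0+o(1)$ and $\|w\|^2/P\to\int\lambda^{-1}(1-e^{-\lambda t})^2d\nu$. By the Cauchy–Schwarz inequality, the resulting right side is at least

$$\int e^{-\lambda t}d\nu+\int(1-e^{-\lambda t})\,d\nu=1.$$

Used this way, it never certifies an improvement over the untrained student. Theorem 1 can certify an error tending to zero from the same observations. We know of no earlier guarantee of this kind, or matching examples, for unknown covariance and load.

**The learning speed heuristic.** Without calibration, rapid memorization is ambiguous. The curve $e^{-2t}$ is produced both by pure noise ($\eta=\mu=\delta_0$) and by a teacher that is learned perfectly ($\eta=0$, $\mu=\delta_1$). Sustained power-law decay is more informative, because it excludes a large spectral gap and thereby limits how quickly overfitting can accumulate.
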